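# Weight Decay in Continuous Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous kernel learning trains the frequencies of a layer of cosine neurons, and weight decay was proposed as its regularizer on the strength of a VC bound for one neuron. We ask what weight decay does for an entire layer of unrestricted width. We determine the capacity of such a layer up to logarithmic factors, in every dimension $d$ and for all budgets on the frequencies and output weights. When both have squared norm $C$, the answer is $\min\{C,d\}\,C^{d/(d+2)}$. Norm-based theory gives $C^2$, which ReLU layers attain already in logarithmic dimension. In that dimension, a second cosine layer raises the capacity from $C$ to $C^3$.

## 1 Introduction

A shift-invariant kernel is the Fourier transform of a distribution, and sampling that distribution gives a layer of cosine features [16]. *Continuous kernel learning* (CKL), due to Moeller, Srikumar, Swaminathan, Venkatasubramanian and Webb [12], learns the kernel by training these frequencies. Its authors show that one cosine neuron with frequency at most $R$ has VC-dimension $\Theta(d\log R)$ on the unit ball, and from this they recommend weight decay.

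That step leaves a question open. Weight decay limits the *total* squared frequency $B^2=\sum_j\|\omega_j\|^2$, and a layer can spend this budget on a few fast neurons or on any number of slow ones. How many points can the layer shatter?

The usual answer is $\tilde O(A^2B^2)$, where $A$ is the norm of the output weights divided by the margin. We show that this is correct only while $A^2$ is at most about $d$. Past that point the capacity stalls, and later it resumes growing along a slow staircase.

The results are as follows.

- We find the capacity of a cosine layer for all $d$ and all $A,B\ge1$, up to logarithmic factors (Theorem 1).
- We show that the saving disappears when cosine layers are stacked (Theorem 3). In terms of capacity, this settles the suggestion in [12] that a second cosine layer may add nothing.
- We show that the upper bound $\tilde O(dC)$ also holds for tanh, GELU and other analytic activations, and that it fails for ReLU (Section 5).

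The table omits logarithmic factors. Its first, second and fourth rows give each weight matrix squared norm $C$.

| Setting | Bound from the product of norms | Capacity |
|---|---|---|
| One layer, $\log C\le d\le C$ | $C^2$ | $dC$ |
| One layer, fixed $d$ | $C^{2d/(d+2)}$ | $C^{d/(d+2)}$ |
| One layer, $B=1$, $A^2=d^{k^2}$, fixed $k$ | $d^{k^2}$ | $d^k$ |
| $L\ge2$ layers, $d\ge(L+1)\log C$ | $C^{L+1}$ | $C^{L+1}$ |

### 1.1 Technical Overview

For the upper bound, observe that weight decay permits only a few fast neurons. The slow ones may be arbitrarily numerous, but two savings apply to them. They all lie in one Hilbert space of power series, so removing a few principal components makes every one of them small. What remains is a convex combination of small functions, which can be subsampled. The two savings multiply. The layer is thus reduced to a narrow network plus a fixed linear space, whose sign patterns we count.

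For the lower bound, we divide the coordinates into an *address* and a *payload*. Frequencies in the address coordinates solve an interpolation problem, and frequencies in the payload coordinates store the coefficients of many interpolants at once. A Fourier matrix handles moderate $A$. Newton interpolation at very low frequencies produces the staircase.

## 2 Prior Work on Capacity

### 2.1 Networks of Fixed Size

The bound of Moeller et al. [12] concerns a single neuron. Karpinski and Macintyre [8] bound the VC-dimension of networks with Pfaffian activations by a polynomial in their size. Li et al. [10] trade size against parameter magnitude for a designed activation. Bounds that grow with the size do not apply when the width is unrestricted.

### 2.2 Approaches Using Weight Norms

Width-free bounds go back to Bartlett [2]. Neyshabur et al. [13] and Golowich et al. [7] bound the capacity of ReLU networks by the product of the squared Frobenius norms. Vardi et al. [20] obtain $\tilde O(A^2B^2)$ for one hidden layer with any Lipschitz activation. For smooth activations they also give a spectral-norm bound, again quadratic in $A$. Daniely and Granot [5] treat smooth activations with spectral norms of constant order, which for us is the case $A=O(1)$.

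In fixed dimension, our networks lie in Barron's class [1] with norm at most $AB$, up to an additive constant. The approximation rate $n^{-1/2-1/d}$ of that class [19] corresponds to capacity $(AB)^{2d/(d+2)}$.

**Our approach.** The Frobenius and Barron bounds see only the product $AB$. Nothing is lost this way for ReLU, because weight can be moved freely between the two layers. A cosine has a preferred scale, so we keep the two budgets apart.

## 3 Weight Decay in Fourier Embeddings

### 3.1 Definitions and Tools

Inputs lie in the closed unit ball of $\mathbb R^d$, and $A,B\ge1$. We write $\log$ for the binary logarithm. The notation $\tilde\Theta(X)$ hides powers of $\log 2X$. Implied constants are absolute unless we say otherwise.

**Definition 1.** An *$(A,B,d)$-network* is a function $f(x)=\sum_{j=1}^D a_j\cos(\omega_j\cdot x+b_j)$ with $\sum_j a_j^2\le A^2$ and $\sum_j\|\omega_j\|^2\le B^2$. The width $D$ and the phases $b_j$ are unrestricted.

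**Definition 2.** A class *shatters* $x_1,\dots,x_n$ if there are thresholds $h_i$ such that, for every $y\in\{\pm1\}^n$, some $f$ in the class has $y_i(f(x_i)-h_i)\ge1$ for all $i$. Its *capacity* is the largest such $n$. We write $V_d(A,B)$ for the capacity of the $(A,B,d)$-networks.

The fat-shattering dimension at scale $\gamma\le1$ is therefore $V_d(A/\gamma,B)$. All our lower bounds use $h_i=0$. We need two classical counting results.

- *Sauer's lemma* [17]: a subset of $\{\pm1\}^P$ with more than $2^{P-1}$ elements realizes all patterns on some set of at least $P/2$ coordinates.
- *Warren's theorem* [21]: $n$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realize at most $(4e\Delta n)^p$ sign vectors in $\{\pm1\}^n$.

### 3.2 Capacity of a Cosine Layer

Put $Q=\min\{A^2,d\}$ and $\rho=\max\{1,A^2/(dB^2)\}$, and define

$$N_k=\binom{d+k}{k},\qquad H_k=\frac{QB^2}{k^2}\,\rho^{1/(k+1)},\qquad M=\max_{k\ge1}\min\{N_k,H_k\}.$$

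Here $N_k$ is the dimension of the polynomials of degree at most $k$. One can read $H_k$ as the number of labels that the budgets pay for at that degree.

**Theorem 1.** *For all $d\ge1$ and $A,B\ge1$, we have $V_d(A,B)=\tilde\Theta(M)$.*

Write $\ell=\log 2M$. The theorem combines the following two bounds.

**Lemma 1.** $V_d(A,B)=\Omega(M/\ell^6)$.

**Lemma 2.** $V_d(A,B)=O(M\ell^3)$. *If $A^2\ge d$, then $V_d(A,B)=O(M\ell)$.*

Note that $N_k$ increases, $H_k$ decreases, and $M\ge1$. From $N_k=\prod_{i\le d}(1+k/i)$ we get

$$\max\big\{k+1,\ 2^{\min\{k,d\}},\ ((k+1)/d)^d\big\}\le N_k\le (k+1)^d. \tag{1}$$

### 3.3 The Lower Bound

**Definition 3.** An *$(m,\epsilon,\tau)$-interpolator* in $\mathbb R^s$ consists of points $z_1,\dots,z_P$ of the unit ball with $P\ge m/2$, frequencies $\zeta_1,\dots,\zeta_m$ of norm at most $\epsilon$, and a right inverse $T$ of the matrix $(e^{i\zeta_j\cdot z_l})_{l,j}$ with $\|T\|_F\le\tau$.

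Lemma 1 rests on two further lemmas. The first attaches a payload to an interpolator. Using a pair of neurons to apply a linear function locally is an idea from memorization with $n/d$ neurons [3, 4].

**Lemma 3.** *There is a constant $c_0$ with the following property. Suppose that $\mathbb R^s$ has an $(m,\epsilon,\tau)$-interpolator. Let $t\ge1$ be an integer and $0<\eta\le1$. If*

$$A\ge\tau/\eta\qquad\text{and}\qquad B^2\ge c_0\,m\log(2m)\,(\epsilon^2+t\eta^2),$$

*then $V_{s+t-1}(A,B)\ge mt/4$.*

*Proof.* Replace each row $T_j$ by $n_j=\lceil m\|T_j\|^2/\tau^2\rceil$ copies of $T_j/n_j$, repeating $\zeta_j$ accordingly and dropping zero rows. We still have a right inverse. It has at most $2m$ rows, each of norm at most $\tau/\sqrt m$.

For $y\in\{\pm1\}^P$, take real parts in $y_l=\sum_j(Ty)_je^{i\zeta_j\cdot z_l}$. After renumbering, this reads

$$y_l=\sum_{j=1}^J c_j\sin(\zeta_j\cdot z_l+\beta_j),\qquad J\le4m. \tag{2}$$

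The sines do not depend on $y$. Up to sign, the $c_j$ are the real and imaginary parts of the entries of $Ty$.

Put $\bar c=\tau\sqrt{2\ln(32m)/m}$. By Hoeffding's inequality and a union bound, at least three quarters of all $y$ have $\max_j|c_j|\le\bar c$. Sauer's lemma then gives a set $Z$ of at least $m/4$ of the points on which *every* labeling has the form (2) with $|c_j|\le\bar c$.

Let $v_1,\dots,v_t$ be the origin and the standard basis of $\mathbb R^{t-1}$. We shatter the points $x=(z,v_i)/2$ with $z\in Z$. Given their labels, let $c_{ji}$ be the coefficients in (2) for the $i$th copy of $Z$. Let $\varphi_j$ be the affine function with $\varphi_j(v_i)=\arcsin(\eta c_{ji}/\bar c)$. These values are at most $\pi\eta/2$ in absolute value, so $\|\nabla\varphi_j\|^2\le\pi^2t\eta^2$. The function

$$f=\frac{\bar c}{\eta}\sum_{j=1}^J\sin(\zeta_j\cdot z+\beta_j)\,\sin\varphi_j(v)$$

takes the required value at every point.

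Each product is half the difference of two cosines, so $f$ has at most $8m$ neurons. Their squared output weights sum to at most $4\ln(32m)\,\tau^2/\eta^2$. Their squared frequencies in the variable $x$ sum to at most $32m(\epsilon^2+\pi^2t\eta^2)$. Finally, replace each neuron by $\lceil4\ln 32m\rceil$ copies that share its output weight equally. This divides the first sum by the number of copies and multiplies the second by it. □

**Lemma 4.** *Let $m=2^u\le\binom{s+\kappa}{\kappa}$, where $u,\kappa\ge1$ are integers. Then $\mathbb R^s$ has*

*(a) an $(m,\ 4\pi u(\kappa+1),\ 1)$-interpolator, and*

*(b) an $(m,\ \delta\kappa,\ 2\sqrt m\,(22u/\delta)^\kappa)$-interpolator for every $0<\delta\le1$.*

*Proof.* (a) Write $u=u_1+\dots+u_s$ with integers $0\le u_i\le\lceil u/s\rceil$. At most $u$ of them are nonzero. For integer vectors with $0\le\alpha_i,\beta_i<2^{u_i}$, take $z_\alpha=(\alpha_i2^{-u_i}/\sqrt u)_i$ and $\zeta_\beta=2\pi\sqrt u\,\beta$. Then $\|z_\alpha\|\le1$, and $\|\zeta_\beta\|\le4\pi u\,m^{1/s}\le4\pi u(\kappa+1)$ by (1). The matrix is the character table of an abelian group of order $m$, so its inverse has Frobenius norm $1$.

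(b) We use Newton interpolation on a downward closed set; see [6] for the method. Order $\mathbb N^s$ by total degree, and let $I$ consist of the first $m$ multi-indices. This set is downward closed. Every $\gamma\in I$ has degree $|\gamma|\le\kappa$. It also has at most $u$ nonzero entries, because all multi-indices below it lie in $I$.

For $\alpha,\beta\in I$, take $z_\alpha=\alpha/\kappa$ and $\zeta_\beta=\delta\beta$. The resulting matrix is the symmetric matrix $E=(q^{\alpha\cdot\beta})$, where $q=e^{i\delta/\kappa}$. Define a lower triangular matrix $K$ with unit diagonal by

$$p_\gamma(X)=\prod_{i=1}^s\prod_{r=0}^{\gamma_i-1}(X_i-q^r)=\sum_{\beta\le\gamma}K_{\gamma\beta}X^\beta .$$

Row $\gamma$ of $K$ has $\ell_1$ norm at most $2^{|\gamma|}$. The entry $(KE)_{\gamma\alpha}=p_\gamma(q^{\alpha_1},\dots,q^{\alpha_s})$ vanishes unless $\alpha\ge\gamma$ coordinatewise. So $KEK^\top$ is upper triangular. It is also symmetric, and hence diagonal. With $g=|\gamma|$, its diagonal entry $\lambda_\gamma$ satisfies

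$$|\lambda_\gamma|=\prod_i\prod_{r=1}^{\gamma_i}|q^r-1|\ \ge\ \Big(\frac{\delta}{2\kappa}\Big)^{g}\prod_i\gamma_i!\ \ge\ \Big(\frac{\delta}{2\kappa u}\Big)^{g}g!\ \ge\ \Big(\frac{\delta}{2u}\Big)^{g}e^{-\kappa}.$$

The second inequality is the multinomial bound, and the third is $\kappa^g/g!\le e^\kappa$.

It follows that the entries of $E^{-1}=K^\top\operatorname{diag}(\lambda)^{-1}K$ have total absolute value at most $\sum_\gamma4^{|\gamma|}/|\lambda_\gamma|\le m(22u/\delta)^\kappa$. At least half of the columns therefore have $\ell_1$ norm at most $2(22u/\delta)^\kappa$. Keep these columns and the corresponding points. □

*Proof of Lemma 1.* A constant neuron shatters one point. The neuron $A\sin(\omega\cdot x)$ with $\omega_i=\pm\arcsin(1/A)$ on $\lfloor Q/3\rfloor$ coordinates has $\|\omega\|\le1$ and shatters that many basis vectors. Hence $V_d(A,B)\ge Q/6$. We may therefore assume $M\ge2c_1\ell^5Q$, where $c_1$ is a large constant.

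Let $k\ge1$ be the least integer with $N_k\ge M$. Then $k$ is at most the maximizer in the definition of $M$, so $H_k\ge M$. Also $N_{k-1}\le M$, so (1) gives $\min\{k,d\}\le\ell$. Set

$$t=\lceil Q/(2k)\rceil,\qquad s=d-t+1,$$

and let $m=2^u\ge2$ be the largest power of two not exceeding $M/(c_1\ell^5Q)$.

We have $Q/(2\ell)\le t\le Q$, and so $mt=\Omega(M/\ell^6)$. It suffices to verify the hypotheses of Lemma 3. Since $s/d\ge1-1/(2k)$,

$$\binom{s+\kappa}{\kappa}\ge(s/d)^\kappa N_\kappa\ge N_\kappa/2\qquad\text{for }\kappa\le k. \tag{3}$$

*Case 1: $M\le484\,\ell^2QB^2/k^2$.* Since $m\le N_k/2$, Lemma 4(a) applies with $\kappa=k$. Take $\eta=t^{-1/2}$, so that $\tau/\eta=\sqrt t\le A$. The frequency budget required is $O(m\ell^3k^2)=O(B^2/c_1)$. This is at most $B^2$ when $c_1$ is large.

*Case 2: $M>484\,\ell^2QB^2/k^2$.* Put $\sigma=\rho^{1/(k+1)}$. From $H_k\ge M$ we get $\sigma>484\ell^2$. In particular $\rho>1$, so

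$$Q=d,\qquad A^2=dB^2\sigma^{k+1},\qquad m\le\frac{H_k}{c_1\ell^5d}=\frac{B^2\sigma}{c_1\ell^5k^2}.$$

As $M>d+1=N_1$, we have $k\ge2$. Moreover $N_{k-1}\ge N_k/(d+1)\ge2m$. By (3), Lemma 4(b) applies with $\kappa=k-1$ and $\delta=22\ell/\sqrt\sigma$. It lets us take

$$\epsilon^2=484\,\ell^2k^2/\sigma,\qquad \tau^2=4m\sigma^{k-1}.$$

Let $\eta=\tau/A$. Then $t\eta^2\le4m/(B^2\sigma^2)\le1/\sigma$, which also shows that $\eta\le1$. The frequency budget required is $O(m\ell^3k^2/\sigma)=O(B^2/c_1)$, as before. □

Since $M\to\infty$ as $A\to\infty$, a margin is indispensable:

**Corollary 1.** *If the output weights are unrestricted, cosine layers with $\sum_j\|\omega_j\|^2\le1$ have infinite VC-dimension, even for $d=1$.*

### 3.4 The Upper Bound

Lemma 2 also needs two lemmas. The first is the familiar product bound [7, 13, 20]. We include a proof because we need it with free phases and, later, with several layers. A *stack of $L$ cosine layers* is a function $a\cdot F_L(x)$, where $F_0(x)=x$ and $F_j=\cos(W_jF_{j-1}+b_j)$ coordinatewise.

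**Lemma 5.** *If stacks of $L$ cosine layers with $\|a\|\prod_j\|W_j\|_F\le\Gamma$ shatter $n$ points, where $\Gamma\ge1$, then $n=O(4^L\Gamma^2\log 2n)$.*

*Proof.* For $\lambda>0$ let

$$\phi_{\lambda,b}(z)=\frac{\cos(\lambda z+b)-\cos b}{\lambda}=-\int_0^z\sin(\lambda w+b)\,dw .$$

Let $\mathcal G_0$ consist of the linear functions of norm at most one. Let $\mathcal G_j$ be the absolutely convex hull of all $\phi_{\lambda,b}\circ g$ with $g\in\mathcal G_{j-1}$. All these functions are bounded by $1$.

A neuron with input $\lambda g+b$ has output $\cos b+\lambda\phi_{\lambda,b}(g)$. By induction and Cauchy–Schwarz, $w\cdot(F_j-F_j(0))$ therefore lies in $\|w\|\prod_{i\le j}\|W_i\|_F\cdot\mathcal G_j$ for every $w$. So every stack $f$ in question has $f-f(0)\in\Gamma\mathcal G_L$.

For $\nu$ points and uniform random signs $y_i$, write $\mathcal R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|\sum_i y_ig(x_i)|$. We have $\mathcal R(\mathcal G_0)\le\sqrt\nu$. The contraction principle [9, Theorem 4.12] gives $\mathcal R(\phi\circ\mathcal G)\le2\mathcal R(\mathcal G)$ for each 1-Lipschitz $\phi$ with $\phi(0)=0$.

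On $[-1,1]$, the function $\phi_{\lambda,b}$ is 1-Lipschitz in each parameter and bounded by $2/\lambda$. So the family, together with the zero function, has a $1/\nu$-net of size $O(\nu^3)$. For each member of the net, the supremum is subgaussian about its mean with variance proxy $\nu$, by bounded differences. Taking the maximum over the net yields

$$\mathcal R(\mathcal G_j)\le2\mathcal R(\mathcal G_{j-1})+O(\sqrt{\nu\log2\nu}).$$

Now form $\nu=\lfloor n/2\rfloor$ pairs $x_i,x_i'$ of shattered points, and label them $y_i,-y_i$. Some $f$ satisfies

$$\sum_iy_i\big(f(x_i)-f(x_i')\big)\ge2\nu+\sum_iy_i(h_i-h_i').$$

The constant $f(0)$ cancels on the left. Taking expectations gives $\nu=O(2^L\Gamma\sqrt{\nu\log2\nu})$. □

The next lemma is the source of the improvement. It uses a power series feature map as in [18] and Maurey's sampling argument [15]. Sampling after a linear approximation has been removed is an idea from approximation theory [11].

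**Lemma 6.** *Fix $n$ points, and view functions as vectors in $\mathbb R^n$. Let $k,m,r\ge1$ be integers with $\epsilon:=B/\sqrt m\le k/2$. There is a subspace $U$, containing the constants and of dimension at most $N_{k-1}+r$, with the following property. For each $(A,B,d)$-network $f$ there is a network $g=\sum_{j\le2m}a_j'\cos(\omega_j'\cdot x+b_j')$ with $\|\omega_j'\|\le B$ and $\sum_j|a_j'|\|\omega_j'\|\le AB$ such that*

$$\operatorname{dist}(f-g,U)^2\le\frac{4n}{r}\cdot\frac{A^2\epsilon^{2k}}{k!^2}.$$

*Proof.* Let $\psi(x)=\bigoplus_{l\ge k}2^{-(l-k+1)/2}x^{\otimes l}$, so that $\|\psi(x)\|\le1$. The operator $\Psi\theta=(\langle\theta,\psi(x_i)\rangle)_{i\le n}$ has squared Hilbert–Schmidt norm at most $n$. Let $U$ be spanned by the polynomials of degree less than $k$ and the top $\min\{r,n\}$ left singular vectors of $\Psi$. If $\Pi$ is the projection onto $U^\perp$, then $\|\Pi\Psi\|^2\le n/r$.

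Call a neuron $\nu_j=\cos(\omega_j\cdot x+b_j)$ *slow* if $\|\omega_j\|\le\epsilon$. By its Taylor series, a slow neuron is a polynomial of degree less than $k$ plus $\Psi\theta_j$, where

$$\|\theta_j\|^2\le\sum_{l\ge k}2^{l-k+1}\frac{\|\omega_j\|^{2l}}{l!^2}\le\frac{4\|\omega_j\|^{2k}}{k!^2}.$$

The last step holds because successive terms have ratio at most $1/2$. Hence

$$\|\Pi\nu_j\|^2\le\frac{4n}{r}\cdot\frac{\epsilon^{2k-2}}{k!^2}\,\|\omega_j\|^2. \tag{4}$$

At most $m$ neurons are not slow, and we put them into $g$ unchanged. Neurons of frequency zero lie in $U$ and can be dropped. Let $S\le AB$ be the sum of $|a_j|\|\omega_j\|$ over the remaining slow neurons. If $S=0$ we are done.

Otherwise, draw $j$ with probability $|a_j|\|\omega_j\|/S$ and form $S\operatorname{sgn}(a_j)\,\nu_j/\|\omega_j\|$. Its mean is the remaining part of $f$. Add the average of $m$ independent draws to $g$. This preserves the sum $\sum_j|a_j|\|\omega_j\|$. By (4),

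$$\mathbb E\|\Pi(f-g)\|^2\le\frac{S^2}{m}\cdot\frac{4n}{r}\cdot\frac{\epsilon^{2k-2}}{k!^2}.$$

Since $S^2/m\le A^2\epsilon^2$, some outcome satisfies the claim. □

*Proof of Lemma 2.* This time let $k\ge1$ be the least integer with $N_k\ge H_k$. By the definition of $M$,

$$H_k\le M\qquad\text{and}\qquad k\le N_{k-1}\le M. \tag{5}$$

Suppose first that $A^2\ge d$. Then $Q=d$ and $M\ge\min\{N_1,H_1\}\ge d$. Put $\sigma=\rho^{1/(k+1)}$. Given $n$ shattered points, apply Lemma 6 with

$$m=\lceil30H_k/d\rceil,\qquad r=\lceil40H_k\rceil .$$

This is allowed because $\epsilon^2\le k^2/(30\sigma)$. Using $k!\ge(k/e)^k$ and $A^2\le dB^2\sigma^{k+1}=k^2H_k\sigma^k$, we get

$$\frac{A^2\epsilon^{2k}}{k!^2}\le k^2H_k\Big(\frac{e^2}{30}\Big)^k\le\frac{H_k}{4}.$$

So for each network $f$ there are $g$ and $\mathbf u\in U$ with $\|f-g-\mathbf u\|^2\le n/40$.

Replace the cosines in $g$ by their Taylor polynomials of degree $\Delta=\lceil2eB+\log4A\rceil$, and call the result $\tilde g$. At every point,

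$$|g-\tilde g|\le\frac{AB^{\Delta+1}}{(\Delta+1)!}\le\frac14 .$$

The $n$ numbers $\tilde g(x_i)+\mathbf u_i-h_i$ are polynomials of degree at most $\Delta+1$ in the variables $a_j'\cos b_j'$, $a_j'\sin b_j'$, $\omega_j'$ and $\mathbf u$. The number of variables is

$$p\le2m(d+2)+N_{k-1}+r=O(M).$$

Suppose that $f$ realizes the labeling $y$. At most $n/10$ coordinates of $f-g-\mathbf u$ have absolute value $1/2$ or more. At all other coordinates, $y_i(\tilde g(x_i)+\mathbf u_i-h_i)>1/4$. After adding a small constant to $\mathbf u$ to remove zeros, we obtain a sign vector within Hamming distance $n/10$ of $y$. A Hamming ball of that radius has at most $2^{n/2}$ elements, so Warren's theorem gives

$$2^{n/2}\le\big(4e(\Delta+1)n\big)^p. \tag{6}$$

By (5), $dB^2\sigma=k^2H_k\le M^3$. Thus $B^2\le M^3$ and $A^2\le M^{3(M+1)}$, which give $\log\Delta=O(\ell)$. Now (6) says $n=O(M(\ell+\log n))$, and hence $n=O(M\ell)$.

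Suppose next that $A^2<d$, so that $H_k=A^2B^2/k^2$. By (1) and (5), $\min\{k,d\}\le\ell$. If $k\le\ell$, then $A^2B^2\le M\ell^2$, and Lemma 5 gives $n=O(M\ell^3)$. If $d\le\ell$, increase $A$ to $\sqrt d$. This multiplies $M$ by at most $d$, so the first part gives $n=O(M\ell^2)$. □

This completes the proof of Theorem 1.

### 3.5 Generalization Bounds Under Weight Decay

The formula for $M$ simplifies in two regimes. The first includes ordinary weight decay on all the weights.

**Corollary 2.** *If $A^2\le dB^2$, then $V_d(A,B)=\tilde\Theta\big(\min\{A^2,d\}\,B^{2d/(d+2)}\big)$. In particular,*

$$V_d(\sqrt C,\sqrt C)=\tilde\Theta\big(\min\{C,d\}\,C^{d/(d+2)}\big).$$

*Proof.* Here $H_k=X/k^2$ with $X=QB^2$. At the maximizing $k$ we have $M\le(2k)^d$ and $M\le X/k^2$, so $M^{1+2/d}\le4X$.

For the $k$ in (5), inequality (1) gives $\min\{k,d\}\le\ell$ and $k\le dM^{1/d}$. Hence $k\le\ell M^{1/d}$, and $X\le k^2M\le\ell^2M^{1+2/d}$. Thus $M=\tilde\Theta(X^{d/(d+2)})$. Finally, $1\le Q^{2/(d+2)}\le2$. □

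The second regime contains the flat steps of the staircase.

**Corollary 3.** *Fix $k\ge1$. If $d^{k^2}\le A^2\le d^{k^2+k-1}$, then $V_d(A,1)=\tilde\Theta(d^k)$, with constants depending on $k$.*

*Proof.* In this range $H_k\ge d^k/k^2$ and $H_{k+1}\le d^k$. By monotonicity, $\min\{N_k,H_k\}\le M\le\max\{N_k,H_{k+1}\}$. □

Bartlett [2, Theorem 2] bounds classification error by the fat-shattering dimension at scale $\gamma/16$. For our class his result reads as follows, and Theorem 1 evaluates its capacity term.

**Theorem 2.** *Let $0<\gamma<1$ and $0<\delta<1/2$. With probability $1-\delta$ over $n$ independent labeled samples from a distribution on the unit ball, every $(A,B,d)$-network $f$ satisfies*

$$\Pr[\operatorname{sgn}f(X)\ne Y]\le\frac1n\sum_{i=1}^n\mathbf 1_{Y_if(X_i)<\gamma}+O\left(\sqrt{\frac{V_d(16A/\gamma,B)\log^22n+\ln(1/\delta)}{n}}\right).$$

**Regularization.** Suppose that $d\ge\log B$ and $d\le A^2\le dB^2$. The capacity is then $\tilde\Theta(dB^2)$, the parameter count of a layer with $B^2$ neurons. In this range weight decay acts as a limit on the width, and the margin hardly matters.

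The other regularizer proposed in [12], a cap $\|\omega_j\|\le R$ with $R\ge1$, has no such effect. Copying neurons respects the cap and makes $\|a\|$ as small as we like. By Corollary 1, a cap together with $\|a\|\le1$ leaves the capacity infinite.

## 4 From One Layer to a Stack

One layer falls short of the product bound because each neuron has only $d$ coordinates in which to store a payload. An earlier cosine layer can supply more coordinates.

**Theorem 3.** *Let $L\ge2$, $C\ge2$ and $d\ge(L+1)\log C$. Stacks of $L$ cosine layers of unrestricted widths, with $\|a\|^2\le C$ and all $\|W_j\|_F^2\le C$, have capacity $\tilde\Theta(C^{L+1})$. The constants depend on $L$.*

*Proof.* The upper bound is Lemma 5. For the lower bound we may take $C$ large. Let $G$ be the largest power of two not exceeding $C/(13(L+1)^2\log^2C)$. Put $u=(L+1)\log G$ and $m=G^L$, so that $u\le d$ and $13u^2G\le C$. The inputs are $(z,v)/\sqrt u$, where $z$ is a string of $L\log G$ bits and $v$ is a string of $\log G$ bits.

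Write $\chi_R(z)=\cos(\pi\sum_{i\in R}z_i)$ for the parities of $z$, and put $\bar c=\sqrt{2\ln(8m)/m}$. As in Lemma 3, Hoeffding's inequality and Sauer's lemma give a set $Z$ of at least $m/2$ strings on which every labeling equals $\sum_Rc_R\chi_R$ with $|c_R|\le\bar c$. We shatter the points with $z\in Z$, of which there are at least $G^{L+1}/2$.

Given labels, let $c_R(v)$ be the coefficients for each $v$, and set $\varphi_R(v)=\arcsin\big(c_R(v)/(\bar c\sqrt G)\big)$. The labels are reproduced by

$$f=\bar c\sqrt G\sum_R\sin\Big(\pi\sum_{i\in R}z_i+\varphi_R(v)\Big).$$

It remains to implement $f$. A feature that is present in $r$ copies can be given coefficient $w$ at squared cost $w^2/r$.

- For $1\le j\le L-1$, layer $j$ holds $G^j$ copies of each input bit $\beta$, computed as $\sin(\pi\beta/2)$. Reading a bit from layer $j\ge0$ with coefficient $w$ costs at most $uw^2/G^j$. So these copies cost at most $3u^2G$ per layer.
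- Layer $L-1$ also holds $G^{L-2}$ copies of each of the $G$ parities of $v$. These cost at most $10u^2G$.
- Layer $L$ holds the $G^L$ sines in $f$. Reading the bits of $z$ costs at most $10u^2G$ in total. Expand each $\varphi_R$ in the parities of $v$. By Parseval's identity its squared coefficients sum to at most $\pi^2/(4G)$, so all the $\varphi_R$ together cost at most $3G$.
- The output weights cost $m\bar c^2G=2G\ln8m$.

Every layer therefore costs at most $13u^2G\le C$. □

For $d=\lceil3\log C\rceil$, one layer has capacity $\tilde\Theta(C)$ and two layers have capacity $\tilde\Theta(C^3)$. We have not determined the capacity of stacks in fixed dimension.

## 5 Other Activations

### 5.1 Analytic Activations

**Theorem 4.** *Let $\Lambda\ge1$, and suppose that $|\phi^{(l)}|\le\Lambda^l\,l!$ on $\mathbb R$ for all $l\ge1$. For $C\ge1$, the networks $\sum_ja_j\phi(\omega_j\cdot x+b_j)$ with $\sum_j a_j^2\le C$, $\sum_j\|\omega_j\|^2\le C$ and $|b_j|\le C$ have capacity $O(dC\log2C)$. The constant depends on $\Lambda$.*

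By Cauchy's estimates, the hypothesis holds whenever $\phi'$ is bounded and analytic in a strip around the real axis. This covers tanh, the logistic function, softplus and GELU.

*Proof.* Constants may depend on $\Lambda$. Follow Lemma 6 with $k=1$, $m=\lceil4\Lambda^2C\rceil$ and $r=\lceil40C\rceil$, calling a neuron slow if $\|\omega_j\|\le1/(2\Lambda)$. Slow neurons have

$$\|\theta_j\|^2\le\sum_{l\ge1}2^l(\Lambda\|\omega_j\|)^{2l}\le4\Lambda^2\|\omega_j\|^2.$$

We obtain a network $g$ of $2m$ neurons with $\operatorname{dist}(f-g,U)^2\le4\Lambda^2C^2n/(mr)\le n/40$.

Up to an additive constant, each neuron of $g$ equals $w\int_0^{\xi\cdot x}\phi'(\lambda z+b)\,dz$, with $\|\xi\|=1$ and $|w|,\lambda,|b|\le C$. This expression is $O(C)$-Lipschitz in its parameters. It can therefore be rounded, with uniform error $1/(8m)$, to one of $(2C)^{O(d)}$ fixed functions. For each rounded $g$, apply Warren's theorem to $\mathbf u\in U$ alone. The argument for (6) gives $2^{n/2}\le(2C)^{O(dm)}(4en)^{r+1}$, and the bound follows. □

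### 5.2 Cosine vs. ReLU

No such bound holds for ReLU. Take the $n=2^s$ points of $\{0,1\}^s/\sqrt s$. Every labeling is a combination of parities with coefficients of $\ell_1$ norm at most $\sqrt n$. Each parity is a constant plus at most $s$ ReLUs, with output weights at most $4$ in absolute value and input weights of norm at most $s$. So $\sum_j|a_j|\|\omega_j\|\le4s^2\sqrt n$.

Rescale each neuron so that $|a_j|=\|\omega_j\|$, and use one more neuron for the constant, which is $\pm1$. The budget $C=4s^2\sqrt n+1$ then suffices. ReLU layers thus have capacity $\tilde\Omega(C^2)$ as soon as $d\ge2\log C$.

## 6 Related Work

**Infinite-width networks.** For ReLU, weight decay at unrestricted width is equivalent to a convex $\ell_1$ penalty on neurons [13]. The corresponding convex class for cosines is Barron's [1]. Corollary 2 shows that passing to this class squares the capacity in fixed dimension.

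**Memorization.** Baum [3] fits $n$ points in general position with about $n/d$ threshold units. Bubeck et al. [4] study the size of the weights that ReLU layers of about that width need. Those works take the data as given, whereas we maximize over point sets, as distribution-free bounds require. The capacity on a particular distribution may be smaller than $V_d(A,B)$.

**Depth under norm constraints.** Parkinson et al. [14] separate norm-bounded ReLU networks of depths two and three as the dimension grows. Theorem 3 compares capacities at equal budgets, and identifies the exponent at every depth.

## Bibliography

[1] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39(3), 1993.

[2] P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inf. Theory*, 44(2), 1998.

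[3] E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 4, 1988.

[4] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. In *NeurIPS*, 2020.

[5] A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. In *NeurIPS*, 2019.

[6] N. Dyn and M. S. Floater. Multivariate polynomial interpolation on lower sets. *J. Approx. Theory*, 177, 2014.

[7] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

[8] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.*, 54, 1997.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] B. Li, Z. Shen, H. Yang, and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

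[11] Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 85, 1996.

[12] J. Moeller, V. Srikumar, S. Swaminathan, S. Venkatasubramanian, and D. Webb. Continuous kernel learning. In *ECML PKDD*, 2016.

[13] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

[14] S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. In *COLT*, 2024.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[16] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[17] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13, 1972.

[18] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 40(6), 2011.

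[19] J. W. Siegel and J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. arXiv:2012.07205, 2020.

[20] G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. In *NeurIPS*, 2022.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.
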